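# The Spectral-Norm Form of Mansour's Conjecture is False for Product Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Mansour's conjecture is equivalent to the statement that, under the uniform distribution, every $t$-term DNF formula has an $\epsilon$-approximating polynomial of spectral norm $t^{O(\log 1/\epsilon)}$. Klivans, Lee and Wan proved this for random and bounded-read formulas by interpolation. For bounded read, interpolation works under every product distribution, however biased.

We show that this distribution-independent bound does not extend to all DNF formulas. We construct a monotone formula and a product distribution, whose bias grows with $t$, for which spectral norm $t^{\Omega(\log\log t\cdot\log 1/\epsilon)}$ is necessary. Here $\epsilon$ may be anything between $2^{-\sqrt t}$ and a small constant.

For unions of $t$ combinatorial rectangles under the uniform distribution on $[q]^N$, with a suitable $q=\Theta(\log t)$, we prove the same lower bound and a matching upper bound. We also show that fooling rectangles with inverse-polynomial error does not suffice to fool their unions with small constant error. The conjecture for the uniform distribution on the Boolean cube remains open.

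## 1 Introduction

Let $f$ be a DNF formula with $t$ terms. We ask how small the spectral norm $\|P\|_1=\sum_S|\hat P(S)|$ of a real polynomial $P$ can be if

$$\mathbf E[(f(x)-P(x))^2]\le\epsilon.$$

For uniform $x$, Mansour [Man95] obtained the bound $t^{O(\log\log t\cdot\log 1/\epsilon)}$ (see [Tal17] for the full range of $\epsilon$). He conjectured that the factor $\log\log t$ is unnecessary [Man94]. His statements count nonzero Fourier coefficients, but under the uniform distribution they are equivalent to the statements about norm. The norm is the quantity that controls the agnostic learner of Gopalan, Kalai and Klivans [GKK08].

Klivans, Lee and Wan [KLW10] proved the conjectured norm bound for random formulas and for read-$k$ formulas with constant $k$. Their basic approximator is a univariate polynomial in the number of satisfied terms. Its norm is small because every conjunction has norm one, a fact that does not involve the input distribution. Indeed, the bounded-read theorem holds under *every* product distribution and over every alphabet, with the same constants (Fact 5).

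One might therefore hope that an argument of this kind handles all DNF formulas. We show that no argument this general can exist.

### 1.1 Our Results

Let $\mu_p$ be the distribution in which each Boolean variable is independently $0$ with probability $p$. The spectral norm always refers to the ordinary parities, whatever the distribution. Logarithms are base 2.

**Theorem 1.** *There are constants $c,\epsilon_0>0$ such that the following holds for all sufficiently large $t$, all integers $1\le h\le\log\log t$, and all $\epsilon\in[2^{-\sqrt t},\epsilon_0]$. There are $p\in[(\log t)^{-h-2},1/2]$ and a monotone DNF formula $f$, with at most $t$ terms and at most $t$ variables, such that*

$$\mathbf E_{\mu_p}[(f-P)^2]\le\epsilon\quad\Longrightarrow\quad\|P\|_1\ge t^{\,c\,h\log(1/\epsilon)}.$$

At constant error the bound is superpolynomial as soon as $h\to\infty$. For $h=\lfloor\log\log t\rfloor$ it has the form of Mansour's upper bound. It also bounds the sum of absolute coefficients of any expansion of $P$ in $\{0,1\}$-monomials or in arbitrary conjunctions.

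Over an alphabet $[q]$, the analogue of a term is a *rectangle* $A_1\times\cdots\times A_N\subseteq[q]^N$. Section 2 extends $\|\cdot\|_1$ to this setting so that every rectangle has norm at most one. Here we obtain matching bounds.

**Theorem 2.** *Give $[q]^N$ the uniform distribution.*

*(a) Let $q,t\ge2$ and $0<\epsilon\le1/2$. For every union $f$ of $t$ rectangles there is a $P$ with $\mathbf E[(f-P)^2]\le\epsilon$ and $\|P\|_1\le t^{O(\log(q\log t)\log(1/\epsilon))}$.*

*(b) There are constants $c,\epsilon_0,q_0>0$ with the following property. Let $q$ be even with $q_0\le q\le c\log t$, and let $\epsilon\in[2^{-\sqrt t},\epsilon_0]$. Then there is a union $f$ of at most $t$ rectangles, with $N\le t$, such that every $P$ with $\mathbf E|f-P|\le\sqrt\epsilon$ has $\|P\|_1\ge t^{\,c\log q\log(1/\epsilon)}$.*

Part (b) applies in particular when $\mathbf E[(f-P)^2]\le\epsilon$. So at the top of its range of $q$, the optimal bound is $t^{\Theta(\log\log t\cdot\log1/\epsilon)}$.

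The same construction limits the pseudorandomness application in [KLW10].

**Theorem 3.** *For $q,t,\epsilon$ and $f$ as in Theorem 2(b), some distribution on $[q]^N$ fools every rectangle with error $t^{-c\log q\log(1/\epsilon)}$ but does not $\epsilon$-fool $f$.*

The lower bounds rest on a fact about permutations. Identify $\pi\in S_m$ with the point $(\pi(1),\dots,\pi(m))\in[m]^m$.

**Theorem 4.** *For every $\delta\in(0,1/2)$ and $m\ge2$ there is a random union $g$ of at most $2^{O_\delta(m)}$ rectangles that accepts each even permutation with probability at least $1-\delta$ and each odd permutation with probability at most $\delta$.*

Our lower bounds concern norm. They exclude sparse approximators with polynomially bounded coefficients, but we do not exclude sparse approximators with arbitrarily large coefficients.

### 1.2 Related Work

Under the uniform distribution, Lecomte and Tan [LT21] replaced Mansour's $\log\log t$ by $\log\log k$ for read-$k$ formulas. Wu and Peng, and Gajulapalli and Saraogi, have since obtained polynomial bounds at constant error for $k$ up to $t^{O(1/\log\log t)}$; see [Ghe27, Section 1.4]. Gheorghiu [Ghe27] learns DNF formulas agnostically with queries, in polynomial time at constant error, without using the conjecture.

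The closest lower bounds concern the dependence on $\epsilon$. Mansour [Man95] analyzed the tribes function. A construction of De *et al.* [DETT10] gives spectral norm $t^{\Omega(\log1/\epsilon)}$, and Gheorghiu [Ghe27, Appendix B] obtains this for a read-once formula. These bounds are polynomial at constant error. We know of no earlier superpolynomial bound at constant error under any product distribution.

Several of our tools have precedents. Blais and Tan [BT15] approximate parity by terms whose mistakes overlap on a small set, and our rectangles behave similarly. Raz and Spieker [RS95] studied rectangle covers for the property of being a single cycle. Lemma 10 is an explicit form of a bound on fermionic operators that goes back to Yang [Yan62] and Bell [Bel62]. Theorem 2(a) combines Tal's estimates [Tal17] with the two-point sampling of Blais, O'Donnell and Wimmer [BOW08].

### 1.3 Our Approach

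We look for a function that correlates with a union of rectangles but has almost no correlation with any one rectangle.

**A basic example.** A permutation of $[m]$ fails to be an $m$-cycle exactly when it preserves a nonempty proper subset. These permutations therefore form a union of fewer than $2^m$ rectangles. This union has correlation $\pm1/m$ with the sign. The correlation of a single rectangle with the sign is a determinant divided by $m!$, which is $m^{-\Omega(m)}$ by Hadamard's inequality. Section 3 improves $1/m$ to a constant.

**Finding a permutation in independent data.** Throw balls into bins. The balls that land alone define a random permutation, but a large rectangle cannot check that its balls land in different bins. We introduce a score that any such collision would *increase*. Each rectangle certifies a lower bound on the score, and an auxiliary counter makes that bound exact on a constant fraction of the relevant inputs. On those inputs no collision can be hidden.

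**Passing to Boolean variables.** We encode a block of symbols by the position of a zero in a string of ones. A second extremal argument certifies that the zeros are present.

## 2 Preliminaries

### 2.1 Norms and Interpolation

Let $\Omega_1\times\cdots\times\Omega_N$ be a finite set with a product distribution. We identify sets with their indicator functions. A *product test* is a function $u(x)=\prod_iu_i(x_i)$ with $u_i:\Omega_i\to[-1,1]$. Define

$$\|P\|_1=\min\Big\{\sum_j|c_j|\;:\;P=\sum_jc_ju^{(j)},\ \text{each }u^{(j)}\text{ a product test}\Big\}.$$

This norm is submultiplicative. On $\{0,1\}^N$ it equals the spectral norm, because parities are product tests and every product test has spectral norm at most one.

For comparison with Theorem 1, we record that the interpolating polynomial of [KLW10] works in every product space.

**Fact 5.** *Let $f$ be a union of $t\ge2$ rectangles in which each coordinate is constrained by at most $k$ rectangles, and let $\epsilon\le1/2$. Under any product distribution there is a $P$ with $\mathbf E[(f-P)^2]\le\epsilon$ and $\|P\|_1\le t^{O(9^k\log1/\epsilon)}$.*

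*Proof.* Finner's inequality [Fin92] states that $\mathbf E\prod_iX_i\le\prod_i(\mathbf EX_i^k)^{1/k}$ for nonnegative $X_i$ when each coordinate affects at most $k$ of them. Let $y$ count the satisfied rectangles. Then $\mathbf E\,\theta^{y/k}\le\exp((\theta-1)\mathbf E[y]/k)$ for $\theta\ge0$. Taking $\theta=0$ shows that $P=1$ works unless $\mathbf E[y]\le k\ln(1/\epsilon)$.

In that case let $P=1-\prod_{j=1}^d(1-y/j)$, which has norm $t^{O(d)}$. We have $|f-P|\le\binom yd\le2^{-d}3^y$. Taking $\theta=9^k$ bounds the error by $4^{-d}\epsilon^{-9^k}$, so $d=\lceil9^k\log(1/\epsilon)\rceil$ suffices. ∎

### 2.2 Witnesses

Write $\operatorname{disc}(\psi)=\max_u|\mathbf E[\psi u]|$, where $u$ ranges over product tests. Thus $|\mathbf E[\psi P]|\le\|P\|_1\operatorname{disc}(\psi)$.

**Definition 6.** *An $(\alpha,\beta)$-witness for $f$ is a real function $\psi$ with*

$$\mathbf E\psi=0,\qquad\mathbf E\psi^2\le1,\qquad\mathbf E[f\psi]\ge\alpha,\qquad\operatorname{disc}(\psi)\le\beta.$$

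*It is* bounded *if $|\psi|\le1$ everywhere.*

**Lemma 7.** *Suppose a Boolean function $f$ has an $(\alpha,\beta)$-witness $\psi$, where $\alpha\le1/2$. Let $\epsilon\le\alpha^2/4$, and let $k$ be the largest integer with $\alpha^{2k}\ge4\epsilon$. Then the OR $F$ of $k$ independent copies of $f$ has an $(\alpha^k,\beta^k)$-witness, and*

$$\mathbf E[(F-P)^2]\le\epsilon\quad\Longrightarrow\quad\|P\|_1\ge\tfrac12(\alpha/\beta)^k.$$

*If $\psi$ is bounded, then so is the new witness, and the hypothesis $\mathbf E|F-P|\le\sqrt\epsilon$ suffices.*

Note that $1\le k\le\log(1/\epsilon)$, and that $k=\Omega(\log1/\epsilon)$ for constant $\alpha$.

*Proof.* Let $\Psi=(-1)^{k+1}\prod_j\psi(x^{(j)})$. Since $1-F=\prod_j(1-f(x^{(j)}))$ and $\mathbf E\psi=0$, we have $\mathbf E[F\Psi]=\mathbf E[f\psi]^k$. Product tests factor over the copies, so $\operatorname{disc}(\Psi)\le\beta^k$. Under either hypothesis, $\mathbf E[(F-P)\Psi]\le\sqrt\epsilon\le\alpha^k/2$. Hence $\|P\|_1\beta^k\ge\alpha^k/2$. ∎

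Our constructions first produce functions that are rarely true. The next lemma corrects this.

**Lemma 8.** *Let $f$ be Boolean. Suppose $f$ and $\psi$ vanish outside an event $H$ of probability $\rho>0$, and that*

$$\mathbf E\psi=0,\qquad\mathbf E\psi^2\le\rho,\qquad\mathbf E[f\psi]\ge\alpha\rho.\tag{1}$$

*Then the OR $F$ of $M=\lfloor1/\rho\rfloor$ independent copies of $f$ has an $(\alpha/6,\,M\operatorname{disc}(\psi))$-witness. This witness is bounded if $|\psi|\le1$.*

*Proof.* Take

$$\Psi=\sum_{j=1}^M\psi(x^{(j)})\prod_{i\ne j}\mathbf 1[x^{(i)}\notin H].$$

Each summand has mean zero and discrepancy at most $\operatorname{disc}(\psi)$. The summands have disjoint supports, which gives both $\mathbf E\Psi^2\le M\rho\le1$ and the claim about boundedness. Finally,

$$\mathbf E[F\Psi]=M(1-\rho)^{M-1}\mathbf E[f\psi]\ge\alpha/6,$$

because $M\rho\ge1/2$ and $(1-\rho)^{M-1}\ge1/e$. ∎

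## 3 Approximating the Sign of a Permutation by Rectangles

### 3.1 Unions of Rectangles

Let $\operatorname{cyc}(\sigma)$ be the number of cycles of $\sigma\in S_m$. Number the cycles $1,2,\dots$ in increasing order of their least elements. Let $\ell_\sigma(i)$ be the number of the cycle containing $i$. We use a standard property of the Ewens distribution.

**Lemma 9.** *If $\sigma$ is drawn with probability proportional to $K^{\operatorname{cyc}(\sigma)}$, then $\mathbf E\,\ell_\sigma(i)\le K+1$ for every $i$.*

*Proof.* For $i\ne j$, composition with the transposition $(i\ j)$ is a bijection from the permutations in which $i,j$ share a cycle to those in which they do not. It adds one cycle, so $i$ and $j$ share a cycle with probability $1/(K+1)$.

Given the first $l$ cycles, the rest of $\sigma$ has the same kind of distribution on the remaining points. If $i$ remains, it therefore lies in the next cycle with probability at least $1/(K+1)$. So $\ell_\sigma(i)$ is dominated by a geometric variable of mean $K+1$. ∎

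*Proof of Theorem 4.* Fix an integer $K\ge1+(4\ln(1/\delta)+8)/\delta$, and put $L=2(K+1)$. Call $\sigma$ *light* if $\sum_i\ell_\sigma(i)\le Lm$. For uniform $\sigma$, define

$$a_k=\Pr[\sigma\text{ is light and }\operatorname{cyc}(\sigma)=k],\qquad b_k=\Pr[\operatorname{cyc}(\sigma)>k],\qquad Q=\mathbf E\,K^{\operatorname{cyc}(\sigma)}\ge1.$$

Lemma 9 and Markov's inequality give $\sum_{k=1}^mK^ka_k\ge Q/2$. Summing a geometric series gives $\sum_{k=1}^mK^kb_k\le Q/(K-1)$. Therefore

$$\sum_{k=1}^mK^k\Big(a_k-\frac{K-1}{4}\,b_k\Big)\ge\frac14,$$

and we can fix $k$ such that

$$a_k\ge\frac1{4mK^m}\qquad\text{and}\qquad b_k\le\frac{4a_k}{K-1}.$$

Let $\mathcal L$ be the set of surjections $\ell:[m]\to[k]$ with $\sum_i\ell(i)\le Lm$. Each is determined by its set of partial sums, so $|\mathcal L|\le2^{Lm}$. Say that $\sigma$ *passes* if $\ell\circ\sigma=\ell$ for some $\ell\in\mathcal L$. Every light permutation with $k$ cycles passes, and every permutation that passes has at least $k$ cycles.

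Let $M=\lceil\ln(1/\delta)/(2a_k)\rceil$. Draw $\tau_1,\dots,\tau_M$ independently and uniformly from the permutations of sign $(-1)^{m-k}$, which is the sign of a permutation with $k$ cycles. Let $g$ accept $\pi$ if some $\tau_j\pi$ passes. For fixed $j$ and $\ell$, the conditions $\ell(\tau_j(\pi(i)))=\ell(i)$ define a rectangle. So $g$ is a union of $M|\mathcal L|=2^{O_\delta(m)}$ rectangles.

If $\pi$ is even, then $\tau_j\pi$ is uniform among the permutations of sign $(-1)^{m-k}$ and passes with probability at least $2a_k$. Thus $\pi$ is rejected with probability at most $e^{-2a_kM}\le\delta$.

If $\pi$ is odd, then $\tau_j\pi$ is uniform among the permutations of the other sign. It can pass only by having more than $k$ cycles. Thus $\pi$ is accepted with probability at most

$$2Mb_k\le\frac{8Ma_k}{K-1}\le\frac{4\ln(1/\delta)+8}{K-1}\le\delta.\qquad∎$$

### 3.2 Product Tests

Hadamard's inequality shows that the sign has small discrepancy. For Theorem 1 we must also allow each factor of the test to read several coordinates.

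Let $X_i$ be exterior multiplication by the $i$th standard basis vector on the exterior algebra of $\mathbb R^m$, with its usual inner product. These operators have norm one and satisfy

$$X_iX_j=-X_jX_i,\qquad X_i^*X_j+X_jX_i^*=\delta_{ij}.$$

Let $X_S$ be the product of the $X_i$, $i\in S$, in increasing order. Let $\lambda_k$ be the least number such that every operator $W=\sum_{|S|=k}w_SX_S$ with real coefficients satisfies $\|W\|^2\le\lambda_k\sum_Sw_S^2$.

**Lemma 10.** $\lambda_k\le2^k\,k!\,m^{\lfloor k/2\rfloor}$.

*Proof.* We use induction on $k$, starting from $\lambda_0=1$.

For even $k\ge2$, group the sets $S$ by their least element to write $W=\sum_iX_iW^{(i)}$, with each $W^{(i)}$ of degree $k-1$. The triangle inequality and Cauchy–Schwarz give $\lambda_k\le m\lambda_{k-1}$, which suffices.

For odd $k$ we use an identity. For $J\subseteq S$, let $X_{S/J}=\pm X_{S\setminus J}$, with the sign chosen so that $X_S=X_JX_{S/J}$. We claim that for $|S|=|T|=k$,

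$$X_S^*X_T=\sum_{J\subseteq S\cap T}(-1)^{k-|J|}X_{T/J}X_{S/J}^*.\tag{2}$$

Put $I=S\cap T$, $A=X_{S/I}$, $B=X_{T/I}$ and $N_i=X_iX_i^*$. The operators $A$ and $B$ each involve $k-|I|$ indices, and their index sets are disjoint from each other and from $I$. So the left side of (2) is

$$A^*X_I^*X_IB=(-1)^{k-|I|}BA^*\prod_{i\in I}(1-N_i).$$

On the right side, $X_{T/J}X_{S/J}^*=X_{I/J}BA^*X_{I/J}^*=BA^*\prod_{i\in I\setminus J}N_i$. Summing over $J$ proves (2).

Set $W_J=\sum_{S\supseteq J}w_SX_{S/J}$. By (2),

$$W^*W=\sum_J(-1)^{k-|J|}W_JW_J^*.$$

Discard the negative semidefinite summands. In the others, $W_J$ has even degree $j=k-|J|<k$. Each $S$ contains $\binom kj$ sets $J$ of size $k-j$, so

$$\lambda_k\le\sum_{j<k,\ j\text{ even}}\binom kj\lambda_j\le k!\,m^{(k-1)/2}\sum_{j<k}2^j\le2^kk!\,m^{(k-1)/2}.\qquad∎$$

**Lemma 11.** *Partition $[m]$ into sets $I_1,\dots,I_d$ of size at most $h$, and let $u_b:[m]^{I_b}\to[-1,1]$. For uniform $\pi\in S_m$,*

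$$\Big|\mathbf E\Big[\operatorname{sgn}(\pi)\prod_bu_b(\pi|_{I_b})\Big]\Big|\le\big(4h/m^{1/4}\big)^m.$$

*Proof.* Relabeling the domain changes only the overall sign, so assume the $I_b$ are consecutive intervals. With $k=|I_b|$, put

$$W_b=\sum_{j_1,\dots,j_k}u_b(j_1,\dots,j_k)X_{j_1}\cdots X_{j_k}.$$

Each $X_S$ has coefficient at most $k!$ in absolute value, so the squared coefficients sum to at most $\binom mk k!^2\le m^kk!$. Lemma 10 gives $\|W_b\|^2\le(2h^2m^{3/2})^k$. Now

$$W_1\cdots W_d=\Big(\sum_\pi\operatorname{sgn}(\pi)\prod_bu_b(\pi|_{I_b})\Big)X_{[m]},$$

and $\|X_{[m]}\|=1$. The sum in parentheses therefore has absolute value at most $(\sqrt2\,h\,m^{3/4})^m$. Divide by $m!\ge(m/e)^m$ and use $\sqrt2\,e<4$. ∎

## 4 Mansour's Bound for Unions of Rectangles

### 4.1 Certifying a Permutation

Let $q$ be even and at least a sufficiently large constant $q_0$, and let $n=rq$. Take $n$ balls and $n$ bins, each divided into $r$ consecutive groups of size $q$. An input is a uniform pair $(x,y)\in[q]^n\times[q]^{3n}$. Ball $i$ lands in the $x_i$th bin of its own group.

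A bin is *single* if it holds exactly one ball, and we call that ball single too. Let $s(x)$ be the number of single bins. Define $\pi_x\in S_{s(x)}$ by the rule that the $i$th single ball lies in the $\pi_x(i)$th single bin. The *score* of $x$ is

$$Z(x)=s(x)+3\cdot\#\{\text{empty bins}\}\in[0,3n].$$

A *claim* is a triple $(E,V,B)$, where $E$ and $V$ are disjoint sets of bins and $B$ is a set of $|V|$ balls. Its *value* is $|V|+3|E|$. We say that $x$ *fits* the claim if the balls of $B$ land in $V$ and all other balls land outside $E\cup V$. This condition is a rectangle. The *true claim* of $x$ lists its empty bins, single bins and single balls.

**Lemma 12.** *If $x$ fits a claim, then its value is at most $Z(x)$, with equality exactly for the true claim.*

*Proof.* The bins of $E$ are empty and contribute $3|E|$ to the score. The bins of $V$ hold $|V|$ balls in total. If $j$ of them are empty, then at most $j$ hold two or more balls. So they contribute at least $3j+(|V|-2j)=|V|+j$.

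Equality forces $j=0$, so that every bin of $V$ is single. It also forces every bin outside $E\cup V$ to be neither empty nor single. ∎

The string $y$ serves as a counter. Let $Y$ be the length of its initial run of even entries. For a constant $\gamma>0$ chosen below, define the events

$$H=\{Y\ge3n-Z\},\qquad G=\{Y=3n-Z\ \text{ and }\ s\ge\gamma n\}.$$

Let $\rho=\Pr[H]$. Since $\Pr[H\mid x]=2^{Z(x)-3n}$, we have $\rho\ge2^{-3n}$.

**Lemma 13.** *For a suitable absolute constant $\gamma>0$ and all large enough $q$, $\Pr[G]\ge\rho/4$.*

*Proof.* Given $x$ and $H$, the equality $Y=3n-Z$ has probability at least $1/2$. It therefore suffices to show that $\Pr[s<\gamma n\mid H]\le1/2$. By Markov's inequality,

$$\Pr[s<\gamma n\mid H]\le2^{\gamma n}\,\frac{\mathbf E\,2^{Z-s}}{\mathbf E\,2^Z}=2^{\gamma n}\left(\frac{[z^q]\,\phi_0(z)^q}{[z^q]\,\phi(z)^q}\right)^r.$$

Here $\phi_0(z)=7+e^z$ and $\phi(z)=7+z+e^z$ are the exponential generating functions for the weight of one bin.

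Let $\zeta>1$ solve $(\zeta-1)e^\zeta=7$. The distribution with probability generating function $\phi(\zeta z)/\phi(\zeta)$ has mean one, finite variance, and positive mass at $0$ and $1$. By the lattice local limit theorem [GK54], a sum of $q$ independent copies equals $q$ with probability $\Theta(q^{-1/2})$. Hence

$$[z^q]\,\phi^q=\Theta\big(q^{-1/2}\phi(\zeta)^q\zeta^{-q}\big),\qquad\text{while}\qquad[z^q]\,\phi_0^q\le\phi_0(\zeta)^q\zeta^{-q}.$$

Define $\gamma$ by $\phi_0(\zeta)/\phi(\zeta)=2^{-3\gamma}$. For large $q$ the ratio of the two coefficients is at most $2^{-2\gamma q}$. The probability is then at most $2^{-\gamma n}\le1/2$. ∎

**Lemma 14.** *There are a union $f$ of $2^{O(n)}$ rectangles in $[q]^{4n}$ and a function $\psi$ with $|\psi|\le1$, both vanishing outside $H$, such that:*

*(i) Condition (1) holds with $\alpha=1/16$.*

*(ii) Suppose the coordinates are partitioned into blocks of size at most $h\le q^{1/8}$, and no block contains balls from two groups. If $u$ is a product of $[-1,1]$-valued functions of the blocks, then $|\mathbf E[\psi u]|\le q^{-\gamma n/16}$.*

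*Proof.* We may assume $\gamma q\ge2$. For each integer $m\in[\gamma n,n]$, draw $g_m$ from Theorem 4 with $\delta=1/4$. For each claim $(E,V,B)$ with $m=|V|\ge\gamma n$, and each rectangle $A_1\times\cdots\times A_m$ of $g_m$, put into $f$ the rectangle defined by these conditions:

- $x$ fits the claim;
- for every $i\le m$, the $i$th ball of $B$ lands in the $j$th bin of $V$ for some $j\in A_i$;
- $Y\ge3n-|V|-3|E|$.

There are at most $6^n$ claims, so $f$ has $2^{O(n)}$ rectangles. By Lemma 12, $f$ vanishes outside $H$. On $G$, the first and third conditions hold together exactly for the true claim. Hence

$$f(x,y)=g_{s(x)}(\pi_x)\qquad\text{on }G.$$

Define $\psi=\mathbf 1_G\cdot\operatorname{sgn}(\pi_x)$. Clearly $\mathbf E\psi^2\le\rho$.

Partition $G$ into *orbits* by fixing $y$, the true claim, and the positions of the balls that are not single. If group $j$ has $m_j$ single balls, then on the orbit $\pi_x$ is uniform in $S_{m_1}\times\cdots\times S_{m_r}$. Some $m_j$ is at least $\gamma q\ge2$, so half of the orbit is even. Thus $\mathbf E\psi=0$. Moreover, the average of $\mathbf E[f\psi]$ over the choice of the $g_m$ is at least

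$$\Big(\frac12\cdot\frac34-\frac12\cdot\frac14\Big)\Pr[G]\ge\frac\rho{16}.$$

Fix a choice that achieves this. This proves (i).

For (ii), restrict to an orbit. Both $\psi$ and $u$ factor over the groups. Convexity gives $\prod_jm_j^{m_j}\ge(s/r)^s\ge(\gamma q)^s$. So by Lemma 11, the average of $\psi u$ on the orbit has absolute value at most

$$\prod_{j:\,m_j>0}\Big(\frac{4h}{m_j^{1/4}}\Big)^{m_j}\le\Big(\frac{4q^{1/8}}{(\gamma q)^{1/4}}\Big)^s\le q^{-s/16}\le q^{-\gamma n/16},$$

provided $q_0$ is large enough. Averaging over orbits proves (ii). ∎

### 4.2 The Lower Bound

*Proof of Theorem 2(b).* Apply Lemma 8 to the functions of Lemma 14, with $h=1$. For an absolute constant $C$, we obtain a union of at most $2^{Cn}$ rectangles on at most $2^{Cn}$ coordinates. It has a bounded $(1/96,\beta)$-witness, where

$$\beta=2^{3n}q^{-\gamma n/16}\le q^{-\gamma n/32}$$

if $q_0$ is large enough.

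Suppose $q\le(\log t)/(2C)$, and let $n$ be the largest multiple of $q$ with $2^{Cn}\le\sqrt t$. Then $n=\Omega(\log t)$, so $\beta=t^{-\Omega(\log q)}$. Now apply Lemma 7. It uses $k\le\log(1/\epsilon)\le\sqrt t$ copies, so the result has at most $t$ rectangles and at most $t$ coordinates. Every approximator has norm at least $\frac12(96\beta)^{-k}=t^{\Omega(\log q\log1/\epsilon)}$. ∎

### 4.3 The Upper Bound

We use the following theorem of Tal [Tal17]. There is a constant $C\ge1$ such that every DNF formula $g$ with at most $t$ terms ($t\ge2$) satisfies, for $L=C\log t$ and all $k\ge0$,

$$\sum_{|S|\ge k}\hat g(S)^2\le Ce^{-k/L},\qquad\sum_{|S|=k}|\hat g(S)|\le L^k.\tag{3}$$

*Proof of Theorem 2(a).* Let $f=\sum_Sf_S$ be the orthogonal Efron–Stein decomposition, where $f_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\mathbf E[f\mid x_T]$. Draw independent uniform $w^0,w^1\in[q]^N$. Define $g_w(z)=f(w_1^{z_1},\dots,w_N^{z_N})$ for $z\in\{0,1\}^N$. This is a DNF formula with at most $t$ terms.

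If $z$ and $z'$ are $\eta$-correlated, the two corresponding points of $[q]^N$ are related by resampling each coordinate with probability $(1-\eta)/2$. Therefore

$$\mathbf E_w\sum_T\eta^{|T|}\hat g_w(T)^2=\sum_S\Big(\frac{1+\eta}2\Big)^{|S|}\mathbf Ef_S^2.$$

Sum the coefficients of $\eta^j$ for $j\ge k$ on both sides. A $\operatorname{Binomial}(|S|,1/2)$ variable is at least $k$ with probability at least $1/2$ when $|S|\ge2k$. So (3) gives $\sum_{|S|\ge2k}\mathbf Ef_S^2\le2Ce^{-k/L}$. For $k=\lceil L\ln(2C/\epsilon)\rceil$, the function $P=\sum_{|S|<2k}f_S$ thus has error at most $\epsilon$.

The formula for $f_S$ shows that $\mathbf E[\hat g_w(S)\mid w^0_S]=2^{-|S|}f_S(w^0)$. Expanding $f_S$ in the rectangles $\{x:x_S=v\}$ gives

$$\|f_S\|_1\le q^{|S|}\,\mathbf E|f_S|\le(2q)^{|S|}\,\mathbf E_w|\hat g_w(S)|.$$

By (3), $\|P\|_1\le\sum_{j<2k}(2qL)^j=t^{O(\log(q\log t)\log1/\epsilon)}$. ∎

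## 5 DNF Formulas under Product Distributions

Our Boolean encoding spends a variable on each possible value of a block of coordinates. We therefore first amplify Lemma 14 without adding independent copies.

**Lemma 15.** *Let $n$ be even and sufficiently large, and let $1\le h\le n^{1/8}$ be an integer. Put $\Sigma=[n]^h$ and $d=\lceil4n/h\rceil$. Under the uniform distribution on $\Sigma^d$, regarded as a space with $d$ coordinates, some union of $2^{O(n)}$ rectangles has a $(1/192,\,2^{3n}n^{-\gamma n/16})$-witness.*

*Proof.* Take $f$ and $\psi$ from Lemma 14 with $q=n$, so that there is only one group. Identify their domain with $\mathbb Z_n^{4n}$. Let $M=\lfloor1/\rho\rfloor$, draw independent uniform shifts $v_1,\dots,v_M$, and put

$$F(w)=\bigvee_jf(w+v_j),\qquad\Psi(w)=\sum_j\psi(w+v_j).$$

Over the choice of $w$ and the shifts, the points $w+v_j$ are independent and uniform. Using $\mathbf E\psi=0$ and $\mathbf Ef\le\rho$, we get

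$$\mathbf E_{v,w}\Psi^2=M\,\mathbf E\psi^2\le1,\qquad\mathbf E_{v,w}[F\Psi]=M(1-\mathbf Ef)^{M-1}\mathbf E[f\psi]\ge\frac1{96}.$$

Hence some choice of shifts has $\mathbf E_w[F\Psi]\ge(1+\mathbf E_w\Psi^2)/192$. Fix it, and divide $\Psi$ by $1+\mathbf E_w\Psi^2$. The result has mean zero, second moment at most one, and correlation at least $1/192$ with $F$.

Group the coordinates into $d$ blocks of size $h$, padding the last block with unused coordinates. Rectangles remain rectangles. A shift of a product test on $\Sigma^d$ is again such a test, so Lemma 14(ii) bounds the discrepancy by $Mn^{-\gamma n/16}$. ∎

**Lemma 16.** *Suppose a union $f$ of $t_0$ rectangles in $\Sigma^d$ has an $(\alpha,\beta)$-witness under the uniform distribution. Put $R=4d^2+d$. Then there is a monotone DNF formula with at most $e^{5d}R^dt_0$ terms and $e^{5d}R|\Sigma|$ variables that has an $(\alpha/24,\,e^{5d}\beta)$-witness under $\mu_p$, for some $p\in[1/(2d|\Sigma|),1/2]$.*

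*Proof.* Take variables $z_{j,\sigma}$ for $j\in[R]$ and $\sigma\in\Sigma$. Call *slot* $j$ *occupied* if some $z_{j,\sigma}$ is zero. Choose $p$ so that a slot is occupied with probability $\theta=1/(2d)$. Then $\theta/|\Sigma|\le p\le\theta$.

Let $U$ be the number of occupied slots. Let $H'=\{U\le d\}$ and $\rho'=\Pr[H']$, so that $\rho'\ge(1-\theta)^R\ge e^{-5d}$. Let $G'$ be the event that $U=d$ and every occupied slot has exactly one zero.

For $1\le i\le d$,

$$\frac{\Pr[U=i-1]}{\Pr[U=i]}=\frac{i(1-\theta)}{(R-i+1)\theta}\le\frac12,$$

so $\Pr[U=d]\ge\rho'/2$. Conditioning on the position of its first zero shows that an occupied slot has a second zero with probability at most $\theta$. Thus $\Pr[G']\ge(1-d\theta)\rho'/2=\rho'/4$.

On $G'$, reading the positions of the zeros in slot order gives a point $x(z)\in\Sigma^d$. This point is uniform, even given the set of occupied slots.

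For each choice of slots $j_1<\cdots<j_d$ and each rectangle $A_1\times\cdots\times A_d$ of $f$, form the AND of all variables *except* those in

$$\{z_{j_b,\sigma}\;:\;b\in[d],\ \sigma\in A_b\}.$$

Let $f'$ be the OR of these at most $R^dt_0$ monotone terms. It vanishes outside $H'$. On $G'$, a term can hold only if its chosen slots are the occupied ones, so $f'(z)=f(x(z))$ there.

Let $\psi$ be the given witness, and put $\psi'(z)=\mathbf 1_{G'}\cdot\psi(x(z))$. Then

$$\mathbf E\psi'=0,\qquad\mathbf E(\psi')^2\le\rho',\qquad\mathbf E[f'\psi']\ge\alpha\rho'/4.$$

On $G'$, once the occupied slots are fixed, the variables of slot $j_b$ are determined by $x_b$ and all other variables equal one. A product test in $z$ thus becomes a product test in $x$, so $\operatorname{disc}(\psi')\le\beta$. Now apply Lemma 8, which uses at most $e^{5d}$ copies. ∎

*Proof of Theorem 1.* Let $n$ be large and even, with $h\le2\log n$. Combine Lemmas 15 and 16, and note that $d=O(n/h)$ and $\log R=O(\log n)$. For absolute constants $C\ge1$ and $\alpha>0$, we obtain a monotone DNF formula with at most $2^{Cn\log n/h}$ terms and variables. It has an $(\alpha,\beta)$-witness under $\mu_p$, where

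$$\beta=2^{O(n)}n^{-\gamma n/16}=2^{-\Omega(n\log n)},\qquad p\ge\frac1{8n^{h+1}}.$$

Given $t$ and $h\le\log\log t$, let $n$ be the largest even integer at most $h\log t/(2C\log\log t)$. For large $t$ we have $\sqrt{\log t}\le n\le\log t$. It follows that $h\le2\log n$, that $p\ge(\log t)^{-h-2}$, and that the formula has at most $\sqrt t$ terms and variables. Also $n\log n=\Omega(h\log t)$, so $\beta=t^{-\Omega(h)}$.

Apply Lemma 7. It uses $k\le\sqrt t$ copies, so the resulting monotone formula has at most $t$ terms and variables. Every $\epsilon$-approximator has norm at least $\frac12(\alpha/\beta)^k=t^{\Omega(h\log1/\epsilon)}$. ∎

## 6 Pseudorandomness

A distribution $\mathcal D$ on $[q]^N$ *$\epsilon$-fools* $f$ if $|\mathbf E_{\mathcal D}f-\mathbf Ef|\le\epsilon$, where the second expectation is uniform. For $q=2$, a distribution is $\beta$-biased exactly when it $\beta$-fools all product tests. Klivans, Lee and Wan show that bias $t^{-O(\log1/\epsilon)}$ suffices to $\epsilon$-fool their classes of formulas. Theorem 3 says that no such implication holds for all unions of rectangles with a constant independent of the alphabet.

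*Proof of Theorem 3.* The proof of Theorem 2(b) gives a bounded witness $\Psi$ for $f$ with $\mathbf E[f\Psi]\ge2\sqrt\epsilon$ and $\operatorname{disc}(\Psi)\le t^{-\Omega(\log q\log1/\epsilon)}$. Since $|\Psi|\le1$ and $\mathbf E\Psi=0$, the function $1+\Psi$ is the density of a distribution $\mathcal D$.

For every function $u$ we have $\mathbf E_{\mathcal D}u-\mathbf Eu=\mathbf E[\Psi u]$. This is at most $\operatorname{disc}(\Psi)$ in absolute value for every product test, including every rectangle. It exceeds $\epsilon$ for $u=f$. ∎

## 7 Discussion

**The uniform cube.** Our rectangles test whether a symbol lies in an arbitrary set of constant density. If symbols are written in unbiased bits, a conjunction certifying membership in a typical such set must read most of those bits. The construction therefore does not refute Mansour's original conjecture. It does show that a proof of the conjecture must use more than independence of the variables and the fact that conjunctions have norm one. By Fact 5, those two properties are enough for bounded read.

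**Open questions.** For fixed large even $q$ and small constant error, Theorem 2 places the exponent of $t$ between $\Omega(\log q)$ and $O(\log q+\log\log t)$. The natural extension of Mansour's conjecture is that the lower bound is the truth. We also leave open whether Theorem 1 holds for the number of monomials when their coefficients are unrestricted.

## References

[Bel62] J. S. Bell. On a conjecture of C. N. Yang. *Physics Letters*, 2, 1962.

[BOW08] E. Blais, R. O'Donnell, and K. Wimmer. Polynomial regression under arbitrary product distributions. In *COLT*, 2008.

[BT15] E. Blais and L.-Y. Tan. Approximating Boolean functions with depth-2 circuits. *SIAM Journal on Computing*, 44(6), 2015.

[DETT10] A. De, O. Etesami, L. Trevisan, and M. Tulsiani. Improved pseudorandom generators for depth 2 circuits. In *RANDOM*, 2010.

[Fin92] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20(4), 1992.

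[Ghe27] A. Gheorghiu. Efficient agnostic learning of DNFs with queries. arXiv:2612.45248.

[GK54] B. V. Gnedenko and A. N. Kolmogorov. *Limit Distributions for Sums of Independent Random Variables*. Addison-Wesley, 1954.

[GKK08] P. Gopalan, A. T. Kalai, and A. Klivans. Agnostically learning decision trees. In *STOC*, 2008.

[KLW10] A. Klivans, H. K. Lee, and A. Wan. Mansour's conjecture is true for random DNF formulas. In *COLT*, 2010. Also ECCC TR10-023.

[LT21] V. Lecomte and L.-Y. Tan. Sharper bounds on the Fourier concentration of DNFs. In *FOCS*, 2021. arXiv:2109.04525.

[Man94] Y. Mansour. Learning Boolean functions via the Fourier transform. In *Theoretical Advances in Neural Computation and Learning*. Kluwer, 1994.

[Man95] Y. Mansour. An $O(n^{\log\log n})$ learning algorithm for DNF under the uniform distribution. *Journal of Computer and System Sciences*, 50, 1995.

[RS95] R. Raz and B. Spieker. On the "log rank"-conjecture in communication complexity. *Combinatorica*, 15(4), 1995.

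[Tal17] A. Tal. Tight bounds on the Fourier spectrum of $\mathrm{AC}^0$. In *CCC*, 2017.

[Yan62] C. N. Yang. Concept of off-diagonal long-range order and the quantum phases of liquid He and of superconductors. *Reviews of Modern Physics*, 34, 1962.
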